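# Splitting and Joining: A Short Proof of Zimmerman's Theorem on Optimal Predetermined Nested Group Testing

Claude

*Autonomous unpublished manuscript*

Dorfman [**1**] observed in 1943 that a rare disease can be screened for cheaply by mixing blood samples, since one negative result clears everyone in the mixture. A positive result calls for smaller mixtures, and then perhaps for smaller ones still. Which schedule of mixtures identifies every positive sample with the fewest tests on average?

Zimmerman [**6**] studied this question under the following assumptions.

(i) There are $n$ samples, each negative with the same probability $q$, independently of the others. All must be classified.

(ii) A test of any set of samples costs one unit, and it is positive exactly when the set contains a positive sample.

(iii) Testing is nested: a test that shares a sample with an earlier test lies inside that test.

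(iv) The sequence of tests is fixed beforehand, except that a test is omitted when earlier results determine its outcome.

His main theorem [**6**, Theorem 4] says that an optimal procedure of this kind can be made by placing two smaller optimal procedures side by side, with or without one new test above them. This paper gives a short, self-contained proof. We take $0<q<1$; the two trivial endpoints are covered in a remark.

## Some points about earlier work

The proof in [**6**] repairs an arbitrary procedure in stages. It shows, in two cases, that a locally unprofitable test can be deleted. It then sorts the subgroups of a test by size and compares two ways of regrouping them, which takes two lemmas of polynomial inequalities. Finally it alternates regrouping and deletion until every test has two subgroups.

None of these stages is needed here. The proof has two steps. *Joining* two groups bounds the optimum from above, because $q^t$ decreases with $t$. *Splitting* off the first subgroup bounds it from below, because an average is at least a minimum. The bounds meet, and equality identifies the optimal procedure. The binary form of optimal procedures, the hardest part of the original argument, comes out afterward as a corollary.

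The notation and the counting formula of Theorem 1 are Zimmerman's; the formula is derived again below. The idea behind splitting is due to Sobel and Groll [**4**]: after part of a positive set is tested, the rest is either known to be positive or is distributed as if untested. Malinovsky [**2**] identified Zimmerman's algorithm as a faster form of their Procedure $R_3$. That approach, as presented in [**3**, Appendix A], uses two coupled recursions, one for untested sets and one for positive sets, and has division into two parts built in. The theorem proved here uses a single recursion and compares it with procedures that divide a set into any number of parts.

## The method in simple cases

Write $x$ for a sample, and draw a line over samples that are tested together. The *value* $v[S]$ of a procedure $S$ is its expected number of tests minus its number of samples.

**Two samples** Individual testing has $v[xx]=0$. The procedure $\overline{xx}$ spends one extra test on the pair. It saves the first individual test when both samples are negative, and the second whenever the first sample is negative. Hence $v[\overline{xx}]=1-q-q^2$.

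**Three samples** The same reasoning gives $v[\overline{xxx}]=1-q^2-2q^3$, which can be rewritten as

$$v[\overline{xxx}]=(1-q-q^3)+q\,v[\overline{xx}]+(1-q)\,v[xx].$$

The last two terms are a weighted average of the values of two procedures on two samples. We can bound them below by the optimum for two samples without knowing which procedure is better. This is the splitting step in miniature.

## *n* samples

DEFINITION 1. A *structure* is a nonempty ordered forest whose leaves are the samples and whose other vertices each have at least two children. Each vertex stands for the test of the samples at or below it. The trees of the forest are called its *groups*.

These are the structures of [**6**], with the lines drawn as vertices. Testing runs from top to bottom and from left to right. A root is always tested, and any other test is omitted exactly when

(a) its parent contains no positive sample, or

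(b) it is the last child of its parent, and its siblings contain no positive sample.

In case (a) the outcome is negative, and in case (b) it equals that of the parent. Otherwise the parent is positive, but a positive earlier sibling or an untested later one could account for this, so both outcomes remain possible.

DEFINITION 2. The structure $S\cup T$ consists of the groups of $S$ followed by those of $T$. The structure $\overline S$ is obtained by placing a new root above all the groups of $S$. If $S$ is already a single group, we set $\overline S=S$.

The value of a structure is the sum of the values of its groups, in whatever order they stand. In particular, $v[S\cup T]=v[S]+v[T]$.

What does a new root do to the value? Suppose $S$ has $n$ samples in $k\ge2$ groups, with $m$ samples in the last group. The new root costs one test. Each of the first $k-1$ old roots is now omitted exactly when all $n$ samples are negative. The last old root is omitted exactly when the first $n-m$ samples are negative. Every other test keeps its parent and siblings, so it is omitted in the same circumstances as before. This proves the following formula, whose two sides are both zero when $k=1$.

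THEOREM 1. *If $S$ has $n$ samples in $k\ge1$ groups, the last of size $m$, then*

$$v[\overline S]-v[S]=1-q^{n-m}-(k-1)q^n. \qquad ∎ \tag{1}$$

## The search algorithm

DEFINITION 3. Let $V(r)$ be the least value among the finitely many structures on $r$ samples. A structure attaining it is *optimal*. Given $n\ge2$, choose any optimal structure $O(r)$ for each $r<n$. The *candidates* are the members of the two sets

$$A_1=\{O(a)\cup O(b)\},\qquad A_2=\{\overline{O(a)\cup O(b)}\},\qquad\text{where } a+b=n,\ 1\le a\le b.$$

DEFINITION 4. For positive integers $a$ and $b$, put

$$U(a,b)=V(a)+V(b)+1-q^a-q^{a+b}.$$

The *score* of the candidate $O(a)\cup O(b)$ is $V(a)+V(b)$. The score of the candidate $\overline{O(a)\cup O(b)}$ is $U(a,b)$.

THEOREM 2 (Zimmerman). *For every $n\ge2$, a candidate of least value is optimal among all structures on $n$ samples. So is a candidate of least score, and*

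$$V(n)=\min_{1\le a\le n/2}\Big\{V(a)+V(n-a)+\min\big(0,\;1-q^a-q^n\big)\Big\}. \tag{2}$$

The first sentence is Theorem 4 of [**6**], and the second is the form in which it is used there for computation. One starts from $O(1)=x$ and $V(1)=0$, and at each size keeps a candidate of least score. Ties may be broken arbitrarily.

For example, let $q=0.7$. Then $V(2)=-0.19$ and $V(3)=-0.233$. For $n=4$ the scores are $-0.233$ and $-0.38$ in $A_1$, and $-0.1731$ and $-0.1101$ in $A_2$. Thus $O(4)=\overline{xx}\;\overline{xx}$ and $V(4)=-0.38$.

COROLLARY. *In an optimal structure, every test of more than one sample has exactly two children. Their sizes $a$ and $b$, from left to right, satisfy $a\le b$ and $1-q^a-q^{a+b}\le0$.*

This recovers Theorem 3 of [**6**], together with what Theorem 2 of that paper says about optimal structures.

## Related remarks

**Scores and values** By (1), the score of a member of $A_2$ equals its value when $O(a)$ and $O(b)$ are single groups. Otherwise the two can differ. For $q=0.7$, the candidate $\overline{O(1)\cup O(4)}$ has score $-0.24807$ but value $-0.05914$. The proof shows that no such difference occurs at a candidate of least score.

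**The endpoints** With omissions governed by (a) and (b), Theorem 2 also holds for $q=0$ and $q=1$. If $q=0$, every test is performed, so individual testing is the only optimum. The members of $A_1$ are then optimal with score $0$, and those of $A_2$ have score $1$. If $q=1$, only roots are tested, so the optimal structures are the single groups. The members of $A_2$ are then optimal with score $1-n$, and those of $A_1$ have score $2-n$.

**When pooling does not pay** If $q\le(\sqrt5-1)/2$, then $1-q^a-q^n\ge1-q-q^2\ge0$ in (2). So $V(n)=0$ for all $n$, and individual testing is optimal. Ungar [**5**] proved this cutoff for unrestricted procedures.

**Scope** As in [**6**], optimality is asserted only among predetermined nested procedures. Procedures that recombine samples can do better [**2**]. The Fibonacci conjecture of [**6**] is not addressed here.

## Proofs

LEMMA (joining). *If $a,b\ge1$ and $a+b=n$, then $V(n)\le U(a,b)$. If equality holds, then $a\le b$, each of $O(a)$ and $O(b)$ is a single group, and $\overline{O(a)\cup O(b)}$ is optimal.*

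Proof: Choose one group of $O(a)$ and one group of $O(b)$. Place them side by side with the smaller on the left, or with the one from $O(a)$ on the left if their sizes are equal. Call their sizes $c\le d$. Add a root above these two groups, and keep all the other groups of $O(a)$ and $O(b)$ as they are. This gives a structure $J$ on $n$ samples. Since $c\le a$ and $c+d\le n$, formula (1) with $k=2$ gives

$$V(n)\le v[J]=V(a)+V(b)+1-q^c-q^{c+d}\le U(a,b).$$

If $V(n)=U(a,b)$, then $J$ is optimal, $c=a$, and $c+d=n$. So the two chosen groups are the whole of $O(a)$ and $O(b)$, we have $a=c\le d=b$, and $J=\overline{O(a)\cup O(b)}$. ∎

**Proof of Theorem 2** Every candidate has score at least $V(n)$, and is optimal if its score equals $V(n)$. For $A_1$ this holds because the score is the value, and for $A_2$ it is the lemma. All three assertions therefore follow once we find a candidate of score at most $V(n)$. Let $S$ be an optimal structure on $n$ samples.

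If $S$ has more than one group, it is the union, in some order, of two structures of sizes $a\le b$. Then $V(n)=v[S]\ge V(a)+V(b)$, which is the score of a member of $A_1$.

Otherwise $S=\overline{G\cup R}$, where $G$ is the first group beneath the root and $R$ consists of the remaining $k\ge1$ groups. Let $G$, $R$ and the last group of $R$ have $a$, $b$ and $m$ samples respectively. By (1),

$$
\begin{aligned}
v[S]-v[G]-v[R]&=1-q^{n-m}-kq^n\\
&=(1-q^a-q^n)+q^a\big(1-q^{b-m}-(k-1)q^b\big).
\end{aligned}
$$

By (1) again, the factor multiplying $q^a$ in the last term is $v[\overline R]-v[R]$. This gives the splitting identity

$$v[S]=v[G]+\Big(q^a\,v[\overline R]+(1-q^a)\,v[R]\Big)+1-q^a-q^n. \tag{3}$$

Both $\overline R$ and $R$ are structures on $b$ samples, so the weighted average in (3) is at least $V(b)$. Also $v[G]\ge V(a)$. Hence $V(n)=v[S]\ge U(a,b)$. Equality therefore holds in the lemma, so $a\le b$, and $U(a,b)=V(n)$ is the score of a member of $A_2$. ∎

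**Proof of the corollary** We use induction on the number of samples; for one sample there is nothing to prove. Each group of an optimal structure is optimal, because values add. So it suffices to consider an optimal $S=\overline{G\cup R}$ as above.

We have seen that $v[S]=U(a,b)$. Since $1-q^a>0$, identity (3) forces $v[G]=V(a)$ and $v[R]=V(b)$. The proof of the lemma applies to any two optimal structures of sizes $a$ and $b$, and so to $G$ and $R$. Its equality case shows that $R$ is a single group and $a\le b$. Moreover, $U(a,b)=V(n)\le V(a)+V(b)$ gives $1-q^a-q^{a+b}\le0$. This settles the root of $S$, and the induction hypothesis applied to $G$ and $R$ settles the other tests. ∎

## References

**1.** R. Dorfman, The detection of defective members of large populations, *Ann. Math. Statist.* **14** (1943) 436–440.

**2.** Y. Malinovsky, Follow up on Detecting Deficiencies: An Optimal Group Testing Algorithm, arXiv:1802.09992 (2018).

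**3.** Y. Malinovsky, G. Haber, and P. S. Albert, An optimal design for hierarchical generalized group testing, *J. R. Stat. Soc. Ser. C* **69** (2020) 607–621; arXiv:1808.03201.

**4.** M. Sobel and P. A. Groll, Group testing to eliminate efficiently all defectives in a binomial sample, *Bell System Tech. J.* **38** (1959) 1179–1252.

**5.** P. Ungar, The cutoff point for group testing, *Comm. Pure Appl. Math.* **13** (1960) 49–54.

**6.** S. Zimmerman, Detecting deficiencies: an optimal group testing algorithm, *Math. Mag.* **90** (2017) 167–178; arXiv:1403.6453. Theorem numbers refer to the arXiv version.

**Summary** For independent samples with a common probability of being positive, Zimmerman gave a recursion that minimizes the expected number of error-free group tests among predetermined nested procedures. We prove his theorem from one counting formula and two matching bounds, obtained by joining two groups and by splitting off one. The argument requires no preliminary reduction to binary trees, and it yields the binary form of optimal procedures as a corollary.
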